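# Completely positive factorizations that extend to every doubly nonnegative border

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X=F^\top F$ with a nonnegative $r\times n$ matrix $F$. We ask when a doubly nonnegative matrix obtained by adding a row and column to $X$ has a nonnegative factor with $r+1$ rows. We first strictly weaken Bomze's sufficient condition. We then remove every further condition on the border for two quantitatively specified classes of factors: those whose columns vary little, and those whose columns have a positive margin and are weakly correlated. In particular, if $F$ has independent entries uniformly distributed on $[0,1]$ and $n=O(r)$, then with probability tending to one as $r\to\infty$, every doubly nonnegative bordering of $X$ is completely positive, with cp-rank at most $r+1$.

**Key words.** Completely positive matrix, bordering, cp-rank, random matrix.

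## 1 Introduction

A matrix $X$ is *completely positive* if $X=F^\top F$ for some entrywise nonnegative $F$. Such a representation is a *cp factorization*, and the least possible number of rows of $F$ is the *cp-rank* of $X$; see [2]. Completely positive matrices are *doubly nonnegative*, that is, positive-semidefinite and entrywise nonnegative. The converse holds up to order four and fails from order five on [2].

Our notation is as follows. Vectors are printed in boldface. We write $\mathbf o$ and $O$ for the zero vector and matrix, $\mathbf e$ for the all-ones vector, and $\mathbf e_i$ for the coordinate vectors. Inequalities and absolute values $|\mathbf v|$ are entrywise. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the maximum norm by $\|\cdot\|_\infty$, and the Moore–Penrose inverse by $X^+$.

Throughout, $F=[\mathbf f_1,\dots,\mathbf f_n]\ge O$ has $r$ rows, and we consider doubly nonnegative matrices

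$$Y=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{bmatrix},\qquad X=F^\top F.\tag{1}$$

Salce and Zanardo [9] and Bomze [3, Thm. 3.1] construct a nonnegative factor of $Y$ with $r+1$ rows, provided that the border $\mathbf x$ satisfies additional inequalities. We weaken Bomze's inequalities, and then show that for many $F$ none are needed. Call $F$ *extendable* if **every** doubly nonnegative $Y$ of the form (1) has a cp factorization with $r+1$ rows.

Section 2 collects the preliminaries. Section 3 contains a strict generalization of Bomze's theorem. It also gives a first criterion for extendability, which holds for all $r,n$ and covers, for instance, every $F$ with entries in $[1,\frac32]$. Sections 4 and 5 treat factors whose columns have a small positive margin and are very weakly correlated. Here the ratio of mean to standard deviation in each column must exceed $1/\sqrt2$, and this constant cannot be lowered. Our main application is in Section 6: for $n=O(r)$ and $r\to\infty$, all matrices in the cube $[0,1]^{r\times n}$ are extendable, outside a set of vanishing volume. The same holds for a wide class of entry distributions.

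Some assumption on $F$ is unavoidable in the extendability results, since every doubly nonnegative matrix of order five borders a completely positive one.

## 2 Motivation and preliminary reductions

In copositive optimization, a cp factorization of the solution of a doubly nonnegative relaxation certifies that the relaxation is exact. This motivated the bordering method of [3], which was tested there on random positive factors. For square $F$ with $n=99$ and $\mathbf x^\top X^{-1}\mathbf x\ge\frac12$, it succeeded in 8 to 13 of 100 trials [3, Table 1]. The experiment could not tell how many of the other matrices were completely positive. Theorem 6.1 below settles this asymptotically for independent uniform entries, however the border is chosen.

Rescaling the columns of $F$ by positive numbers does not affect extendability. Neither does passing to another nonnegative factor of $X$ with $r$ rows. The matrix (1) is doubly nonnegative exactly when $\mathbf x\ge\mathbf o$, $\mathbf x\in\operatorname{im}X$ and $\mathbf x^\top X^+\mathbf x\le1$. We regard $\mathbb R^r$ as a subspace of $\mathbb R^{r+1}$, with additional coordinate vector $\mathbf e_0$. Then

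$$Y=[\mathbf z,F]^\top[\mathbf z,F]\qquad\text{with}\qquad \mathbf z=FX^+\mathbf x+\sqrt{1-\mathbf x^\top X^+\mathbf x}\;\mathbf e_0 .\tag{2}$$

So it suffices to find an orthogonal map of $\mathbb R^{r+1}$ that makes $\mathbf z,\mathbf f_1,\dots,\mathbf f_n$ nonnegative.

For unit vectors with $\mathbf a^\top\mathbf b\ge0$ we use the plane rotation

$$R_{\mathbf a,\mathbf b}=I-\frac{(\mathbf a+\mathbf b)(\mathbf a+\mathbf b)^\top}{1+\mathbf a^\top\mathbf b}+2\mathbf b\mathbf a^\top .\tag{3}$$

It maps $\mathbf a$ to $\mathbf b$, fixes $\{\mathbf a,\mathbf b\}^\perp$, and satisfies $\|R_{\mathbf a,\mathbf b}-I\|=\|\mathbf a-\mathbf b\|$.

## 3 Old and new factorization strategies

Rotating a factor into the nonnegative orthant is a classical approach [2], and it underlies iterative methods such as [5]. A rotation is known to exist if all columns of a factor with $q$ rows lie within angle $\arccos\sqrt{1-1/q}$ of a common axis [12, Lem. 2.3]; the best axis is determined in [7]. That angle tends to zero with the dimension, and it restricts the border as well. The angles allowed below do not depend on the dimension.

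### 3.1 Triangular blocks

Let $F^\top\mathbf y=\mathbf x$ with $\|\mathbf y\|\le1$. The lower block-triangular construction of [9] requires $\mathbf y\ge\mathbf o$. The upper block-triangular construction of [3, Thm. 3.1] uses

$$G=F-\frac{\mathbf y\mathbf x^\top}{1+\sqrt{1-\|\mathbf y\|^2}},\qquad\text{which satisfies}\qquad G^\top G=X-\mathbf x\mathbf x^\top,\tag{4}$$

and requires $G\ge O$. A further condition [3, Thm. 7.1], stated for $\|\mathbf y\|=1$, also yields a cp factorization of $X-\mathbf x\mathbf x^\top$, with up to $r^2/4$ rows.

### 3.2 Repairing negative entries

Slack in some rows of $G$ can compensate for negative entries in others. For $\mathbf u,\boldsymbol\delta\in\mathbb R^r_+$ with $\|\mathbf u\|=1$, define the orthogonal matrix

$$Q_{\mathbf u,\boldsymbol\delta}=\Big(I-2\frac{(\mathbf u+\boldsymbol\delta)(\mathbf u+\boldsymbol\delta)^\top}{\|\mathbf u+\boldsymbol\delta\|^2}\Big)(I-2\mathbf u\mathbf u^\top).$$

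**Lemma 3.1** *Let $m\ge0$, $\mathbf g\in\mathbb R^r$ and $a=\mathbf u^\top\mathbf g\ge0$. If*

$$\mathbf g\ge a\big(m\mathbf u-(2-m)\boldsymbol\delta\big)\qquad\text{and}\qquad 2\boldsymbol\delta^\top\mathbf g+2a\|\boldsymbol\delta\|^2\le ma,\tag{5}$$

*then $Q_{\mathbf u,\boldsymbol\delta}\,\mathbf g\ge\mathbf o$.*

**Proof.** Multiplying out gives

$$Q_{\mathbf u,\boldsymbol\delta}\,\mathbf g=\mathbf g+2a\boldsymbol\delta-\gamma(\mathbf u+\boldsymbol\delta),\qquad \gamma=\frac{2\boldsymbol\delta^\top\mathbf g+2a\|\boldsymbol\delta\|^2}{\|\mathbf u+\boldsymbol\delta\|^2}.$$

Since $\|\mathbf u+\boldsymbol\delta\|\ge1$, the second inequality in (5) yields $\gamma\le ma$. The first one now gives the claim. □

**Theorem 3.1** *Let $Y$ in (1) be doubly nonnegative and let $G$ be as in (4). Suppose that there are $m\ge0$ and $\mathbf u,\boldsymbol\delta\in\mathbb R_+^r$ with $\|\mathbf u\|=1$ such that $\mathbf a=G^\top\mathbf u\ge\mathbf o$ and*

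$$G\ge\big(m\mathbf u-(2-m)\boldsymbol\delta\big)\mathbf a^\top,\qquad 2G^\top\boldsymbol\delta+2\|\boldsymbol\delta\|^2\mathbf a\le m\mathbf a.\tag{6}$$

*Then a cp factorization with $r+1$ rows is given by*

$$Y=H^\top H\qquad\text{with}\qquad H=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf o&Q_{\mathbf u,\boldsymbol\delta}\,G\end{bmatrix}.$$

**Proof.** Apply Lemma 3.1 to each column of $G$, and use (4). □

For fixed $\mathbf y,\mathbf u,m$, the system (6) is convex quadratic in $\boldsymbol\delta$. Bomze's theorem is the case $m=0$, $\boldsymbol\delta=\mathbf o$. To see that the generalization is strict, take

$$F=\begin{bmatrix}0&1&1\\1&1&1\\1&0&1\end{bmatrix},\qquad \mathbf y=\frac4{15}\begin{bmatrix}2\\2\\-1\end{bmatrix},\qquad \mathbf x=\frac4{15}\begin{bmatrix}1\\4\\3\end{bmatrix},\qquad G=\frac1{45}\begin{bmatrix}-4&29&33\\41&29&33\\47&8&51\end{bmatrix}.$$

Here $F$ is nonsingular, so $\mathbf y$ is unique, and both $\mathbf y\ge\mathbf o$ and $G\ge O$ fail. But (6) holds with $m=1$, $\mathbf u=\mathbf e_2$ and $\boldsymbol\delta=\mathbf e_1/10$.

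### 3.3 Factors with little variation

If the new factor need not be triangular, the same lemma can handle all borders.

**Theorem 3.2** *Suppose that, after positive rescaling of the columns, there is a unit vector $\mathbf u\in\mathbb R^r_+$ such that for all $j$*

$$\mathbf f_j=\mathbf u+\mathbf g_j,\qquad \mathbf g_j\perp\mathbf u,\qquad \|\mathbf g_j\|\le\tfrac14,\qquad \mathbf f_j\ge\tfrac12\mathbf u .$$

*Then $F$ is extendable. In particular, every matrix with entries in $[1,\frac32]$ is extendable.*

**Proof.** Write the vector in (2) as $\mathbf z=c\mathbf u+s\mathbf d$, where $s\ge0$ and $\mathbf d\perp\mathbf u$ is a unit vector with $d_0=\mathbf e_0^\top\mathbf d\ge0$. If $s=0$, take $\mathbf d=\mathbf e_0$. Put $\gamma_j=\mathbf d^\top\mathbf g_j\in[-\frac14,\frac14]$. From $x_j=c+s\gamma_j\ge0$ we get $c\ge-s/4$.

Let $(c',s')=(c,s)$ if $c\le s/4$, and $(c',s')=(1,4)/\sqrt{17}$ otherwise. The vectors $\mathbf p=c'\mathbf u+s'\mathbf d$ and $\mathbf w=s'\mathbf u-c'\mathbf d$ are orthonormal. In both cases $\mathbf p^\top\mathbf f_j\ge0$, and $\mathbf z=\alpha\mathbf p+\alpha'\mathbf w$ with $\alpha,\alpha'\ge0$. Since $|c'|\le s'/4$,

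$$a_j:=\mathbf w^\top\mathbf f_j=s'-c'\gamma_j\ge\frac{15}{4\sqrt{17}}>0.9 .$$

Consider the orthogonal map that sends $\mathbf p$ to $\mathbf e_0$ and $\mathbf w$ to $\mathbf u$, and agrees with $R_{\mathbf d,\mathbf e_0}$ on $\{\mathbf u,\mathbf d\}^\perp$. It sends $\mathbf z$ to $\alpha\mathbf e_0+\alpha'\mathbf u$. By (3), it sends $\mathbf f_j$ to $(\mathbf p^\top\mathbf f_j)\mathbf e_0+\tilde{\mathbf f}_j$, where

$$\tilde{\mathbf f}_j=a_j\mathbf u+\mathbf g_j-\gamma_j\mathbf h,\qquad \mathbf h=\frac{\mathbf d-d_0\mathbf e_0}{1+d_0}\in\mathbb R^r,\qquad\|\mathbf h\|\le1 .$$

We have $\mathbf u^\top\tilde{\mathbf f}_j=a_j$ and $\|\tilde{\mathbf f}_j\|^2=a_j^2+\|\mathbf g_j-\gamma_j\mathbf d\|^2\le(1.04\,a_j)^2$. With $m=\frac49$ and $\boldsymbol\delta=0.18\,|\mathbf h|$ we obtain

$$\tilde{\mathbf f}_j\ge(a_j-\tfrac12)\mathbf u-\tfrac14|\mathbf h|\ge a_j\big(m\mathbf u-(2-m)\boldsymbol\delta\big),\qquad 2(0.18\cdot1.04+0.18^2)<m .$$

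So (5) holds for every $\tilde{\mathbf f}_j$, and also for $\mathbf u$. Applying $Q_{\mathbf u,\boldsymbol\delta}$ to rows $1,\dots,r$ gives a nonnegative factor. For the last assertion take $\mathbf u=\mathbf e/\sqrt r$; numbers in $[1,\frac32]$ have standard deviation at most $\frac14$. □

## 4 En route to smaller margins

We next replace the margin $\frac12$ by an arbitrarily small one, assuming that the columns are weakly correlated. This takes three auxiliary constructions.

**Lemma 4.1** *Let $\mathbf p\ge\mathbf o$ be a unit vector, let $0<t\le1\le M$, and let $\boldsymbol\delta_0\ge\mathbf o$ satisfy $\|\boldsymbol\delta_0\|\le t^3/(16M^2)$. Then there is an orthogonal $Q$ such that $Q\mathbf g\ge\mathbf o$ whenever $\|\mathbf g\|\le M$ and $\mathbf g\ge t\mathbf p-\boldsymbol\delta_0$.*

**Proof.** Put $m=t/M$ and $\boldsymbol\delta=2\boldsymbol\delta_0/t$, so that $\|\boldsymbol\delta\|\le m^2/8$. The number $a=\mathbf p^\top\mathbf g$ lies in $[t/2,M]$, which gives the first inequality in (5) with $\mathbf u=\mathbf p$. Since $\|\mathbf g\|\le2a/m$, the left side of the second is at most $a(m/2+m^4/32)\le ma$. □

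The next lemma is a variant of the direct rotation between two subspaces [4].

**Lemma 4.2** *Let $L,L'$ be $q$-dimensional subspaces of a Euclidean space, and let $P'$ be the orthoprojector onto $L'$. Every linear isometry $L\to L'$ extends to an orthogonal map $Q$ such that the vectors $Q\mathbf b-\mathbf b$, $\mathbf b\perp L$, lie in a common $q$-dimensional subspace and satisfy $\|Q\mathbf b-\mathbf b\|\le\sqrt2\,\|P'\mathbf b\|$.*

**Proof.** The singular value decomposition provides orthonormal bases $(\mathbf a_i)$ of $L$ and $(\mathbf a'_i)$ of $L'$ with $\mathbf a_i^\top\mathbf a_i'\ge0$ and $\mathbf a_i^\top\mathbf a_j'=0$ for $i\ne j$. The vectors $\mathbf h_i=\mathbf a_i+\mathbf a_i'$ are mutually orthogonal, and $\|\mathbf h_i\|^2\ge2$. The reflection $I-2\sum_i\mathbf h_i\mathbf h_i^\top/\|\mathbf h_i\|^2$ maps $\mathbf a_i$ to $-\mathbf a_i'$, hence $L^\perp$ onto $L'^\perp$. Use it to define $Q$ on $L^\perp$. Then $Q\mathbf b-\mathbf b=-2\sum_i(\mathbf b^\top\mathbf a_i')\mathbf h_i/\|\mathbf h_i\|^2$, and both assertions follow. □

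The last step of the following proof borrows the Kronecker construction of [11, Prop. 2.1], as used in [3, Sec. 7].

**Lemma 4.3** *For every unit vector $\mathbf d\in\mathbb R^q$ there are $\ell\le q^2$, a unit vector $\boldsymbol\lambda\in\mathbb R^\ell_+$ and an $\ell\times q$ matrix $C$ with*

$$C^\top\boldsymbol\lambda=\mathbf o,\qquad C^\top C=I-\mathbf d\mathbf d^\top,\qquad C\ge-\tfrac1{\sqrt2}\boldsymbol\lambda\mathbf e^\top .$$

**Proof.** Put $\nu=1/\sqrt2$, and first let $\mathbf d\ge\mathbf o$. If $\|\mathbf d\|_\infty\le\nu$, or if $\mathbf d$ is a coordinate vector, take $\boldsymbol\lambda=\mathbf d$ and $C=I-\mathbf d\mathbf d^\top$.

Otherwise, after a permutation, $\mathbf d^\top=[a,b\mathbf h^\top]$ with $\nu<a<1$, $b=\sqrt{1-a^2}$ and a unit vector $\mathbf h\ge\mathbf o$. With $\kappa=\sqrt{a^2+\nu^2}\ge1$ set

$$\boldsymbol\lambda=\frac1\kappa\begin{bmatrix}a\\ \nu\mathbf h\end{bmatrix},\qquad C=\frac1\kappa\begin{bmatrix}\nu\\-a\mathbf h\end{bmatrix}\begin{bmatrix}b\\-a\mathbf h\end{bmatrix}^\top+\begin{bmatrix}0&\mathbf o^\top\\ \mathbf o&I-\mathbf h\mathbf h^\top\end{bmatrix}.$$

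The two identities follow by multiplication. The inequality holds in the first row because $h_j\le1$, and in the first column because $ab\le\nu^2$. In the remaining block it follows from $1-a^2/\kappa\le\nu^2/\kappa$.

The case $\mathbf d\le\mathbf o$ follows by changing the sign. If $\mathbf d$ has entries of both signs, write $\mathbf d^\top=[a\mathbf d_1^\top,-b\mathbf d_2^\top]$ with $a,b>0$ and nonnegative unit vectors $\mathbf d_1,\mathbf d_2$. Let $(\boldsymbol\lambda_i,C_i)$ be the pair just constructed for $\mathbf d_i$, and take

$$\boldsymbol\lambda=\begin{bmatrix}\boldsymbol\lambda_1\otimes\boldsymbol\lambda_2\\0\end{bmatrix},\qquad C=\begin{bmatrix}C_1\otimes\boldsymbol\lambda_2&\boldsymbol\lambda_1\otimes C_2\\ b\,\mathbf d_1^\top&a\,\mathbf d_2^\top\end{bmatrix}.$$

The identities follow from those for $(\boldsymbol\lambda_i,C_i)$ and from $a^2+b^2=1$. The inequality is inherited, and $\ell\le q^2/4+1\le q^2$. □

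## 5 Factorization for weakly correlated columns

Given a unit vector $\mathbf u\in\mathbb R^r_+$ that is parallel to no column of $F$, we scale the columns so that

$$\mathbf f_j=\mu_j\mathbf u+\mathbf g_j,\qquad \mathbf g_j\perp\mathbf u,\qquad\|\mathbf g_j\|=1.\tag{7}$$

For $\mathbf u=\mathbf e/\sqrt r$, the number $\mu_j$ is the ratio of mean to standard deviation in column $j$, and $\mathbf g_i^\top\mathbf g_j$ is the correlation of two columns.

**Theorem 5.1** *Let $1/\sqrt2<\underline\mu\le\overline\mu$. There is $\varepsilon_0=\varepsilon_0(\underline\mu,\overline\mu)>0$ with the following property. If $F$ has the form (7) with all $\mu_j\in[\underline\mu,\overline\mu]$, and if for some $\varepsilon\in(0,\varepsilon_0]$*

$$\mathbf f_j\ge\varepsilon\mathbf u\ \ \text{for all }j,\qquad |\mathbf g_i^\top\mathbf g_j|\le\varepsilon^{250}\ \ \text{for all }i\ne j,\qquad \|\mathbf u\|_\infty\sqrt{\log 2n}\le\varepsilon^{250},\tag{8}$$

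*then $F$ is extendable.*

The idea is that a border can correlate noticeably with only a few columns. We factorize these together with the border, and spread that small factor over the existing rows. The other columns hardly move, and Lemma 4.1 removes the remaining negative entries.

**Proof.** Fix a doubly nonnegative $Y$ and take $\mathbf z$ from (2). Constants in $O(\cdot)$ depend only on $\underline\mu,\overline\mu$, and $\varepsilon$ is assumed sufficiently small. Put

$$\theta=\varepsilon^4,\qquad\zeta=\varepsilon^{16},\qquad\tau=\theta\zeta,\qquad\eta=\tau\zeta=\varepsilon^{36},\qquad\rho=\varepsilon^{250}.$$

For families of vectors we write $\mathbf a_j\approx\mathbf b_j$ if $|\mathbf a_j-\mathbf b_j|\le\boldsymbol\delta$ for a *single* vector $\boldsymbol\delta$ with $\|\boldsymbol\delta\|=O(\zeta)$. Similarly, $\mathbf a_j\gtrsim\mathbf b_j$ means $\mathbf a_j\ge\mathbf b_j-\boldsymbol\delta$. We repeatedly use the following fact, whose hypothesis is preserved by orthogonal maps:

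$(*)$ If the $\mathbf a_j$ have length at most $\alpha$ and lie in a common $q$-dimensional subspace, then $|\mathbf a_j|\le\boldsymbol\delta$ for a single $\boldsymbol\delta$ with $\|\boldsymbol\delta\|=\alpha\sqrt q$.

Indeed, take $\delta_i=\alpha\|P\mathbf e_i\|$, where $P$ is the orthoprojector onto that subspace.

*Step 1: the exceptional columns.* Let

$$S=\{j:|\mathbf z^\top\mathbf g_j|>\eta\},\qquad N=\{j\in S:\mathbf z^\top\mathbf g_j<0\},\qquad k=|S|.$$

By Gershgorin's theorem, any set of at most $3\eta^{-2}$ of the $\mathbf g_j$ has a Gram matrix with spectrum in $[\frac12,2]$. Over such a set $\sum_j(\mathbf z^\top\mathbf g_j)^2\le2$. Hence $k\le2\eta^{-2}$.

Apply Gram–Schmidt to the $\mathbf g_j$, $j\in S$, taking the indices in $N$ first, and call the results $\mathbf v_j$. Put

$$V=\operatorname{span}\{\mathbf u,\mathbf v_j:j\in S\},\qquad L=V\oplus\mathbb R\mathbf e_0 .$$

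For $j\notin S$ let $\mathbf b_j$ be the component of $\mathbf g_j$ orthogonal to $L$. The projection of any $\mathbf g_j$ onto the span of at most $k$ others has length at most $\sqrt{2k}\,\rho$. Therefore

$$\|\mathbf g_j-\mathbf v_j\|\le2\sqrt k\,\rho\quad(j\in S),\qquad\|\mathbf g_j-\mathbf b_j\|\le2\sqrt k\,\rho\quad(j\notin S).\tag{9}$$

These differences lie in a $k$-dimensional space. By $(*)$ they are $\approx\mathbf o$, also after any orthogonal map.

We claim that $c:=\mathbf z^\top\mathbf u\ge-2\eta$. If some $j\notin S$, this follows from $0\le x_j\le\mu_jc+\eta$. Otherwise $n=k$ and $X=\Gamma+\boldsymbol\mu\boldsymbol\mu^\top$, where $\Gamma$ is the Gram matrix of the $\mathbf g_j$. The absolute row sums of $\Gamma-I$ are at most $k\rho$, so $\Gamma^{-1}\boldsymbol\mu\ge\mathbf o$. As $X^{-1}\boldsymbol\mu$ is a positive multiple of this vector, $c=\boldsymbol\mu^\top X^{-1}\mathbf x\ge0$.

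*Step 2: moving the border into $L$.* Write $\mathbf z=\mathbf z_1+\mathbf z_2$ with $\mathbf z_1\in V$ and $\mathbf z_2\perp V$. By (9) and the definition of $S$, we have $|\mathbf z_2^\top\mathbf f_j|\le2\eta$ for all $j$. Let $\mathbf p\in V$ be a unit vector, to be chosen later, such that $\mathbf z^\top\mathbf p\ge\theta/2$ if $\|\mathbf z_2\|<\tau$. Define a rotation $W$ as follows.

- If $\|\mathbf z_2\|\ge\tau$, let $W=R_{\mathbf a,\mathbf e_0}$ with $\mathbf a=\mathbf z_2/\|\mathbf z_2\|$. It fixes $V$, and (3) gives $\|W\mathbf f_j-\mathbf f_j\|=O(\eta/\tau)=O(\zeta)$.
- If $\|\mathbf z_2\|<\tau$, let $W=R_{\mathbf a,\mathbf p}$, where $\mathbf a$ is the unit vector along $(\mathbf z^\top\mathbf p)\mathbf p+\mathbf z_2$. Then $\|W-I\|\le2\tau/\theta=2\zeta$.

In both cases $W-I$ has rank at most two, $W$ fixes $V\cap\mathbf p^\perp$, and $W$ moves $\mathbf p$ and each $\mathbf f_j$ by $O(\zeta)$. Moreover,

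$$W\mathbf z=\mathbf z_1+\alpha\mathbf p+\alpha'\mathbf e_0\qquad\text{with}\quad0\le\alpha\le\tau,\quad\alpha'\ge0.\tag{10}$$

*Step 3: spreading a small factor.* Let $T:L\to\mathbb R^{1+\ell}$ be a linear isometric embedding, with coordinates numbered $0,\dots,\ell$ and $\ell\le(k+1)^2$. Let $\boldsymbol\lambda\ge\mathbf o$ be a unit vector with $\lambda_0=0$ and $\|T\mathbf u-\boldsymbol\lambda\|=O(\zeta)$. We construct a matrix $U=[\mathbf e_0,\mathbf u_1,\dots,\mathbf u_\ell]\ge O$ with orthonormal columns, and an orthogonal $Q$ with $Q=UT$ on $L$, such that

$$Q\mathbf f_j\approx U(\mu_j\boldsymbol\lambda+T\mathbf v_j)\quad(j\in S),\qquad Q\mathbf f_j\gtrsim\varepsilon\,U\boldsymbol\lambda\quad(j\notin S).\tag{11}$$

Assign the rows $1,\dots,r$ independently to classes $A_1,\dots,A_\ell$, with probabilities $\pi_t=(1-\zeta^2)\lambda_t^2+\zeta^2/\ell$. Put $\Delta=\varepsilon^{240}$. For $\|\mathbf b\|\le1$, Hoeffding's inequality [6] and (8) give

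$$\mathbb P\Big(\Big|\sum_{i\in A_t}u_ib_i-\pi_t\mathbf u^\top\mathbf b\Big|>\Delta\Big)\le2\exp\big(-2\Delta^2/\|\mathbf u\|_\infty^2\big)\le2(2n)^{-2\varepsilon^{-20}}.$$

Since $\ell=O(\varepsilon^{-144})$, a union bound yields a partition for which the deviation is at most $\Delta$ for all $t$, both for $\mathbf b=\mathbf u$ and for all $\mathbf b=\mathbf b_j$. For this partition, $\omega_t=(\sum_{i\in A_t}u_i^2)^{1/2}$ satisfies $\omega_t^2\ge\zeta^2/(2\ell)$. Let $\mathbf u_t$ equal $\mathbf u/\omega_t$ on $A_t$ and vanish elsewhere. Then

$$\|U\boldsymbol\lambda-\mathbf u\|^2\le\sum_t|\lambda_t^2-\omega_t^2|\le2\zeta^2+\ell\Delta=O(\zeta^2),\qquad \|U^\top\mathbf b_j\|\le\frac{\sqrt2\,\ell\Delta}{\zeta}=O(\varepsilon^{80}).$$

Extend $UT$ to $Q$ by Lemma 4.2. As $\sqrt{\dim L}=O(\varepsilon^{-36})$, fact $(*)$ gives $Q\mathbf b_j\approx\mathbf b_j$. Also $Q\mathbf u\approx U\boldsymbol\lambda\approx\mathbf u$. Together with (9), this proves the first part of (11). The second follows from

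$$Q\mathbf f_j\approx\mu_j\mathbf u+\mathbf b_j\approx\mathbf f_j\ge\varepsilon\mathbf u\approx\varepsilon U\boldsymbol\lambda\qquad(j\notin S).$$

By Step 2 and $(*)$, the relations (11) remain true with $QW\mathbf f_j$ in place of $Q\mathbf f_j$.

*Step 4: the case $c<\theta$.* Take $\mathbf p=\mathbf z_1/\|\mathbf z_1\|$ if $\|\mathbf z_2\|<\tau$, and $\mathbf p=\mathbf u$ otherwise. By Step 1 and (10), $W\mathbf z\in L$ and $|\mathbf u^\top W\mathbf z|=O(\theta)$. Let $\mathbf d$ be the normalized projection of $W\mathbf z$ onto $L\cap\mathbf u^\perp$. Then $R=R_{W\mathbf z,\mathbf d}$ satisfies $\|R-I\|=O(\theta)$.

Identify $L\cap\mathbf u^\perp$ with $\mathbb R^{k+1}$ through the basis $\mathbf e_0,(\mathbf v_j)_{j\in S}$, and apply Lemma 4.3 to $\mathbf d$. Use Step 3 with the resulting $\boldsymbol\lambda$, preceded by a zero, and with the isometry

$$T(\beta\mathbf u+\mathbf v)=\begin{bmatrix}\mathbf d^\top\mathbf v\\ \beta\boldsymbol\lambda+C\mathbf v\end{bmatrix},\qquad\beta\in\mathbb R,\quad\mathbf v\in L\cap\mathbf u^\perp .$$

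Since $C\mathbf d=\mathbf o$, we get $QRW\mathbf z=\mathbf e_0$. Hence row zero of $QRW[\mathbf z,F]$ is exactly $[1,\mathbf x^\top]$, which is nonnegative.

For $j\in S$ we have $\mu_j\boldsymbol\lambda+C\mathbf v_j\ge(\underline\mu-1/\sqrt2)\boldsymbol\lambda\ge\varepsilon\boldsymbol\lambda$. By (11) and $(*)$, it follows that on rows $1,\dots,r$

$$QRW\mathbf f_j\ge\varepsilon U\boldsymbol\lambda-\boldsymbol\delta_0\quad\text{for all }j,\qquad\|\boldsymbol\delta_0\|=O(\theta)=O(\varepsilon^4).$$

Lemma 4.1 with $t=\varepsilon$ and $M=\sqrt{1+\overline\mu^2}$, applied to these rows, finishes this case.

*Step 5: the case $c\ge\theta$.* Suppose first that $N\ne\emptyset$. Write the projection of $\mathbf z$ onto

$$V_N=\operatorname{span}\{\mathbf v_j:j\in N\}=\operatorname{span}\{\mathbf g_j:j\in N\}$$

as $-s\mathbf d$, with $s>0$ and $\|\mathbf d\|=1$. Define $\phi\in(0,\pi/2)$ by $\tan\phi=\max\{s/c,\frac12\}$, and put

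$$\mathbf p=\cos\phi\,\mathbf u-\sin\phi\,\mathbf d,\qquad\mathbf w=\sin\phi\,\mathbf u+\cos\phi\,\mathbf d .$$

Then $\mathbf z^\top\mathbf p\ge\theta/2$ and $\mathbf z^\top\mathbf w\ge0$. For $j\in N$ let $\gamma_j=\mathbf d^\top\mathbf g_j\in(0,1]$. From $x_j=\mu_jc-s\gamma_j\ge0$ and $\mu_j\ge\frac12$ we get

$$\gamma_j\tan\phi\le\mu_j,\qquad\text{that is,}\qquad\mathbf p^\top\mathbf f_j\ge0\qquad(j\in N).\tag{12}$$

Identify $L$ with $\mathbb R^{k+2}$ through the basis $\mathbf e_0,\mathbf u,(\mathbf v_j)_{j\in S}$. Let $T$ be the restriction of $R_{\mathbf p,\mathbf u}$ to $L$. Thus $T\mathbf p=\mathbf u$, $T\mathbf w=\mathbf d$ and $T\mathbf u=\cos\phi\,\mathbf u+\sin\phi\,\mathbf d$.

By (9) and $\gamma_j>0$, the unit vector $\mathbf d'=\sum_{j\in N}|\mathbf d^\top\mathbf v_j|\mathbf v_j$ satisfies $\|\mathbf d'-\mathbf d\|\le4k\rho$. We may therefore use Step 3 with $\boldsymbol\lambda=\cos\phi\,\mathbf u+\sin\phi\,\mathbf d'$.

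Let block II consist of the rows in the supports of the $U\mathbf v_j$, $j\in N$, and block I of all other rows. The nonnegative unit vectors $\mathbf p_{\rm I}=U\mathbf u$ and $\mathbf p_{\rm II}=U\mathbf d'$ are supported in the respective blocks. Since $\cos\phi\ge\theta$ and $\sin\phi\ge\theta$, we have $U\boldsymbol\lambda\ge\theta(\mathbf p_{\rm I}+\mathbf p_{\rm II})$. Now we inspect the columns of $QW[\mathbf z,F]$.

(a) Let $j\notin N$. If $j\in S$, then $T\mathbf v_j=\mathbf v_j$. So, whether or not $j\in S$, (11) gives $QW\mathbf f_j\gtrsim\varepsilon\theta(\mathbf p_{\rm I}+\mathbf p_{\rm II})$.

(b) Let $j\in N$. The vector $\mathbf f_j-(\mathbf p^\top\mathbf f_j)\mathbf p$ is fixed by $W$ and is mapped into $V_N$ by $T$. Hence on block I the column $QW\mathbf f_j$ equals *exactly* $(\mathbf p^\top\mathbf f_j)\,QW\mathbf p$. The scalar is nonnegative by (12), and $QW\mathbf p\approx\mathbf p_{\rm I}$.

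For block II, the component of $T\mathbf f_j$ in $V_N$ is $\mathbf g_j+\kappa_j\mathbf d$, where by (12)

$$\overline\mu\ \ge\ \kappa_j=\mu_j\sin\phi-\gamma_j(1-\cos\phi)\ \ge\ \mu_j\tan(\phi/2)\ \ge\ \varepsilon .$$

So on block II we have $QW\mathbf f_j\approx U\mathbf v_j+\kappa_j\mathbf p_{\rm II}\ge\varepsilon\mathbf p_{\rm II}$.

(c) By (10),

$$QW\mathbf z=(\mathbf z^\top\mathbf p+\alpha)\mathbf p_{\rm I}+\alpha'\mathbf e_0+\sum_{j\in S\setminus N}(\mathbf z^\top\mathbf v_j)U\mathbf v_j+(\mathbf z^\top\mathbf w)U\mathbf d .$$

The coefficients in the sum are at least $\eta-2\sqrt k\rho>0$. On block I this column is therefore at least $\frac\theta2\mathbf p_{\rm I}$. On block II it is a nonnegative multiple of $U\mathbf d\approx\mathbf p_{\rm II}$.

In summary, on each block $B\in\{{\rm I},{\rm II}\}$, every column is a nonnegative multiple of a vector $\mathbf g$ with $\|\mathbf g\|\le M=\sqrt{1+\overline\mu^2}$ and $\mathbf g\ge\varepsilon^5\mathbf p_B-\boldsymbol\delta_0$. The vector $\boldsymbol\delta_0$ is common to all columns, and $\|\boldsymbol\delta_0\|=O(\varepsilon^{16})$. Lemma 4.1 with $t=\varepsilon^5$, applied to each block separately, yields a nonnegative factor with $r+1$ rows.

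If $N=\emptyset$, take $\mathbf p=\boldsymbol\lambda=\mathbf u$ and $T=I$. Then block II is absent, and (a) and (c) apply without the terms belonging to it. □

The constant $1/\sqrt2$ cannot be lowered, even if arbitrarily many rows are allowed.

**Proposition 5.1** *For every $\mu\in(0,1/\sqrt2)$ and $\varepsilon\in(0,\mu)$ there is an $F$ satisfying (7) and (8), with all $\mu_j=\mu$, for which some doubly nonnegative matrix (1) is not completely positive.*

**Proof.** Index the rows by $\{1,\dots,q\}^4$ and let $\mathbf u=\mathbf e/q^2$. Obtain $\mathbf s_{a,t}$ by centering and normalizing the indicator of those rows whose $a$th index equals $t$. These vectors are orthogonal for different $a$. For fixed $a$ they sum to zero and have mutual inner products $-1/(q-1)$. Also $-\mathbf u/\sqrt{q-1}\le\mathbf s_{a,t}\le\sqrt{q-1}\,\mathbf u$.

Put $\mathbf g_1=\mathbf s_{1,1}$, $\mathbf g_2=\mathbf s_{2,1}$ and $\mathbf v=(\mathbf g_1-\mathbf g_2)/\sqrt2$. As the remaining $\mathbf g_j$ take the $2q$ vectors

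$$\sqrt{1-q^{-2}}\,\mathbf s_{3,t}+\mathbf v/q,\qquad\sqrt{1-q^{-2}}\,\mathbf s_{4,t}-\mathbf v/q,\qquad t=1,\dots,q.$$

All $\mathbf g_j\ge-2\mathbf u/\sqrt{q-1}$, and their mutual inner products are $O(1/q)$. So $\mathbf f_j=\mu\mathbf u+\mathbf g_j$ satisfies (8) for large $q$.

The unit vector $\mathbf y=(\mathbf g_1+\mathbf g_2)/\sqrt2$ gives $\mathbf x=F^\top\mathbf y=(\mathbf e_1+\mathbf e_2)/\sqrt2$, and hence a doubly nonnegative $Y$. Suppose that $Y$ is the Gram matrix of nonnegative vectors $\mathbf h_0,\dots,\mathbf h_n$. For $j\ge3$, the vector $\mathbf h_j$ vanishes on the support of $\mathbf h_0$. Now $\mathbf f_1-\mathbf f_2$ lies in the span of the $\mathbf f_j$, $j\ge3$, and linear relations are determined by the Gram matrix. So $\mathbf h_1$ and $\mathbf h_2$ agree on the support of $\mathbf h_0$. By Cauchy–Schwarz,

$$\mu^2=\mathbf h_1^\top\mathbf h_2\ge(\mathbf h_0^\top\mathbf h_1)^2=\tfrac12,$$

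a contradiction. □

## 6 Towards typical instances

A uniformly random factor has entries far too close to zero for (8). We first rotate it to create a margin. Small rotations that make a nonnegative matrix positive were studied in [10]; here we need a quantitative version for random matrices.

**Theorem 6.1** *Let $\xi\ge0$ be a random variable with a bounded density, finite moments of all orders, and $(\mathbb E\xi)^2>\frac12\operatorname{Var}\xi$. Fix $K,D>0$. For all sufficiently large $r$ and all $n\le Kr$, an $r\times n$ matrix $F$ of independent copies of $\xi$ has the following property with probability at least $1-r^{-D}$: every doubly nonnegative matrix of the form (1) is completely positive, with cp-rank at most $r+1$.*

The assumptions hold for the uniform distribution on $[0,1]$, and for the exponential and half-normal distributions.

**Proof.** Scale $\xi$ to have variance one, so that $\mu=\mathbb E\xi>1/\sqrt2$. Let $t=r^{-1/600}$ and $\pi=\mathbb P(\xi\le t)=O(t)$. Define

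$$Z_{ij}=F_{ij}-\mu,\qquad\Psi_{ij}=1_{\{F_{ij}\le t\}}-\pi,\qquad A=\frac tr\,(\Psi Z^\top-Z\Psi^\top).$$

The matrix $A$ is skew-symmetric, so $\exp(A)$ is orthogonal. We say that a random variable is $O_*(v)$ if, for every $q$, its $L^q$ norm is at most $C_qv$, uniformly in $r$, $n$ and all indices. By Hölder's inequality such bounds may be multiplied. We will show that

$$(\exp(A)F)_{ij}=F_{ij}+t\Psi_{ij}+O_*(t^{3/2}),\qquad(\exp(A)\mathbf e)_i=1+O_*(t).\tag{13}$$

*The linear term.* Rosenthal's inequality [8] states that for independent centered variables $V_a$ and $q\ge2$,

$$\mathbb E\Big|\sum_aV_a\Big|^q\le C_q\Big[\Big(\sum_a\mathbb EV_a^2\Big)^{q/2}+\sum_a\mathbb E|V_a|^q\Big].$$

Consider

$$\frac rt(AF)_{ij}=\sum_{l\ne i}\sum_k(\Psi_{ik}Z_{lk}-Z_{ik}\Psi_{lk})F_{lj}.$$

Since $\mathbb EZ_{lj}F_{lj}=1$ and $\mathbb E\Psi_{lj}F_{lj}=O(t)$, the terms with $k=j$ contribute $r\Psi_{ij}+O_*(tr)$.

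Conditionally on row $i$ and column $j$ of $F$, the terms with $k\neq j$ are independent and centered. Their conditional variances sum to at most

$$2\Big(\sum_k\Psi_{ik}^2+\pi\sum_kZ_{ik}^2\Big)\sum_lF_{lj}^2=O_*(tr^2),$$

and their unconditional $q$th absolute moments sum to $O(r^2)$. Apply Rosenthal's inequality conditionally, with $q\ge4$, and take expectations. This shows that these terms contribute $O_*(r\sqrt t)$. Hence $(AF)_{ij}=t\Psi_{ij}+O_*(t^{3/2})$.

*The higher terms.* We use the walk counting of the moment method [1]. Fix $\ell$ and matrices $M_a\in\{Z,\Psi\}$. We claim that

$$(M_1M_2^\top\cdots M_{2\ell}^\top M_{2\ell+1})_{ij}=O_*(r^\ell),\qquad(M_1M_2^\top\cdots M_{2\ell}^\top\mathbf e)_i=O_*(r^\ell).\tag{14}$$

For even $q$, the $q$th moment of the first expression is a sum over $q$-tuples of walks of length $2\ell+1$ from row $i$ to column $j$, in the complete bipartite graph on rows and columns. Each summand is bounded by a constant. It vanishes unless every edge that occurs is traversed at least twice.

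Suppose that such a tuple visits $v$ vertices besides the two endpoints. Its union contains a spanning forest with $v$ edges, consisting of one tree through each endpoint. Each walk takes at least one step outside this forest. Counting steps gives $2v+q\le q(2\ell+1)$, so $v\le q\ell$. Thus only $O(r^{q\ell})$ tuples contribute.

For the second expression, the union of the walks is connected and has at most $q\ell$ edges. So it has at most $q\ell$ vertices besides $i$. This proves (14).

As $F=Z+\mu\mathbf e\mathbf e^\top$, all entries of $A^\ell F$ and $A^\ell\mathbf e$ are $O_*(t^\ell)$ for each fixed $\ell$. The same count for closed walks gives $\mathbb E\operatorname{tr}(MM^\top)^q=O(r^{q+1})$ for $M\in\{Z,\Psi\}$ and every $q$. Hence $\|M\|=O_*(r^{1/2+\alpha})$ for every $\alpha>0$, and so $\|A\|=O_*(\sqrt t)$.

For skew-symmetric $A$, the remainder of the exponential series after the terms of degree less than $\ell$ has norm at most $\|A\|^\ell$. Its contribution to an entry of $\exp(A)F$ or $\exp(A)\mathbf e$ is $O_*(t^{\ell/2}\sqrt r)$, which is $O_*(t^2)$ for $\ell=604$. This proves (13).

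*Verification of (8).* The empirical means and covariances of the columns of $F$ differ from their population values by $O_*(r^{-1/2})$. By Markov's inequality and a union bound, with probability at least $1-r^{-D}$ all these errors, and all errors in (13), are at most $t^{-1/4}$ times their stated orders. We work on this event, with $r$ large.

Since $F_{ij}+t\Psi_{ij}\ge t(1-\pi)$, every entry of $\exp(A)F$ is at least $t/2$. The unit vector $\mathbf u=\exp(A)\mathbf e/\sqrt r$ has all entries between $1/(2\sqrt r)$ and $2/\sqrt r$.

Normalize the columns of $\exp(A)F$ as in (7). Because $\exp(A)$ is orthogonal, the numbers $\mu_j$ and $\mathbf g_i^\top\mathbf g_j$ are the same as for $F$ and $\mathbf e/\sqrt r$. Hence, uniformly in $i\ne j$,

$$\mu_j=\mu+o(1),\qquad|\mathbf g_i^\top\mathbf g_j|=O(r^{-1/2+1/2400}),\qquad\mathbf f_j\ge\tfrac t8\,\mathbf u .$$

For $\varepsilon=t/8$, the quantity $\varepsilon^{250}$ is a constant multiple of $r^{-5/12}$. So (8) holds for large $r$, and Theorem 5.1 applies. □

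For square $F$ and nonsingular $Y$, the resulting factorization is minimal, since it has $n+1=\operatorname{rank}Y$ rows. The three earlier conditions recalled in Subsection 3.1 do not yield Theorem 6.1, even when combined.

**Proposition 6.1** *Let $F$ be $n\times n$ with independent entries uniform on $[0,1]$. With probability tending to one, there is a doubly nonnegative matrix (1) such that*

*(a) the unique solution of $F^\top\mathbf y=\mathbf x$ has norm one and has a negative entry;*

*(b) $X-\mathbf x\mathbf x^\top$ has a negative entry.*

**Proof.** Almost surely $F$ is nonsingular. Let $\mathbf y$ be the unit vector along $\mathbf f_1+\mathbf f_2-\frac14\mathbf e$, and put $\mathbf x=F^\top\mathbf y$. With probability tending to one, $\mathbf y$ has a negative entry.

By Hoeffding's inequality, $\frac1n\mathbf f_j^\top(\mathbf f_1+\mathbf f_2-\frac14\mathbf e)$ converges in probability, uniformly in $j$, to $\frac{11}{24}$ for $j\le2$ and to $\frac38$ for $j\ge3$. So $\mathbf x\ge\mathbf o$ with probability tending to one. Also $\frac1n\|\mathbf f_1+\mathbf f_2-\frac14\mathbf e\|^2\to\frac{35}{48}$, and therefore

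$$\frac{X_{12}-x_1x_2}{n}\to\frac14-\frac{121}{420}<0 .\qquad\square$$

Property (a) rules out the construction of [9] from this $F$, and (b) rules out both Theorems 3.1 and 7.1 of [3]. By Theorem 6.1, these matrices nevertheless have cp factorizations with $n+1$ rows, with probability tending to one.

We have not tried to optimize the exponents in (8). Unlike the results of Section 3, Theorem 6.1 is purely asymptotic and makes no prediction for the dimensions tested in [3]. Proposition 5.1 shows that $1/\sqrt2$ is the right constant in the deterministic theorem; whether the moment condition in Theorem 6.1 can be relaxed remains open.
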